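# Granular Approximations and the Price of Quantiles That Never Cross

Claude

*Autonomous unpublished manuscript*

## Abstract

Granular approximations remove inconsistency from data by minimizing a loss under the constraints of a fuzzy preorder. With the quantile loss, they have a property that most regression methods lack: estimates fitted separately at different levels never cross. We determine which constraints and penalties share this property, and how accurate they can be. A penalty, convex or not, excludes crossing if and only if it is submodular. Granular approximations are the only such models that are invariant under the fuzzy connectives. Our main theorem gives the minimax error among all non-crossing penalties for a smooth function observed on a grid of $n$ points in dimension $d$. It has order $n^{-2/(d+4)}$ for $d\le3$ and $n^{-1/d}$ for $d\ge5$. For $d=4$ it is $n^{-1/4}$ up to a factor $(\log n)^{1/4}$. The lower bound holds already for quadratic polynomials, and for affine functions when $d\ge4$. A soft version of the granular approximation attains the upper bound.

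## 1. Introduction

Quantile regression [1] describes a decision attribute through its conditional quantiles. Each quantile is usually estimated by minimizing the quantile loss, either over a model or with a penalty. When the levels are fitted separately, a lower quantile may be estimated above a higher one, and the estimates then describe no probability distribution. This is called quantile crossing [2]. The common remedies are to fit several levels jointly [3, 4] or to sort the estimates afterwards [5].

Some methods need no remedy. Palangetić, Cornelis, Greco and Słowiński [6] extended the monotone approximations of Kotłowski and Słowiński [7] to fuzzy preorders, and called the result a *granular approximation*. Using network flows, they proved that these approximations increase with the quantile level for continuous Archimedean $t$-norms [6, Proposition 5.2]. This allows their output to be read as the distribution of an ill-known membership degree. More recently, Ghoshal and Chatterjee [8] showed that every submodular penalty prevents crossing, by an argument in the tradition of Topkis [9].

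This raises two questions. Are there other ways to build non-crossing into a model? And how accurately can the unknown fuzzy set be recovered if the relation, the $t$-norm or the penalty is chosen as well as possible?

We first prove that submodularity is necessary, without assuming convexity or smoothness. We then determine the best possible rate over all non-crossing penalties. Two obstructions appear.

- No such penalty benefits from more than two derivatives. Its error on quadratic polynomials is at least of order $n^{-2/(d+4)}$, although their parametric rate is $n^{-1/2}$.
- Every such penalty suffers from the curse of dimensionality even on affine functions, where its error is at least of order $n^{-1/d}$.

An upper bound shows that there is no further obstruction, apart from a possible logarithm in dimension four. In particular, with five or more attributes, every penalty that attains the usual minimax rate for twice differentiable functions produces crossing on some data set.

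Known results on the suboptimality of empirical risk minimization, such as those for convex regression [10] and Lipschitz regression [11], analyze a particular estimator. Dimension four also appears in the analysis of Laplacian smoothing with the squared loss [12]. Our lower bounds hold for all non-crossing penalties at once, including total variation, graph and hypergraph cuts, and isotonic and Lipschitz constraints.

Three earlier ideas are used. The necessity of submodularity is related to the converse theorems of monotone comparative statics [13]. The first obstruction adapts the quadratic test functions of Korovkin [14] to nonlinear estimators. The second uses an argument from circuit complexity, by which Razborov [15] showed that a submodular complexity measure cannot be large on a random Boolean function.

Section 2 collects the preliminaries, and Section 3 characterizes non-crossing. Section 4 states the main theorem and proves the lower bounds. Section 5 constructs an optimal penalty. Examples are given in Section 6 and open questions in Section 7. The Appendix proves the risk bound used in Section 5.

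## 2. Preliminaries

### 2.1. Penalized quantile regression

Let $U$ be a set of $n$ instances. For $A,B\in\mathbb R^U$, inequalities, the minimum $A\wedge B$ and the maximum $A\vee B$ are taken pointwise. Numbers are identified with constant functions. For $0<p<1$, the quantile loss is
$$\rho_p(t)=t\,(p-\mathbf 1_{t<0}).$$
It is convex, subadditive and 1-Lipschitz.

A *penalty* is a lower semicontinuous function $\Omega:\mathbb R^U\to[0,\infty]$ that is not identically infinite. A *model* is a nonempty closed subset of $\mathbb R^U$. We identify a model with the penalty that is zero on it and infinite elsewhere.

A *data set* is a finite list of pairs $(u_k,y_k)\in U\times\mathbb R$ in which every instance occurs at least once. A *$p$-fit* is a minimizer of
$$J_p(A)=\sum_k\rho_p\big(y_k-A(u_k)\big)+\Omega(A).$$
The $p$-fits form a nonempty compact set.

**Definition 2.1.** A penalty is *non-crossing* if, for every data set and all $0<p<q<1$, there are a $p$-fit $A$ and a $q$-fit $B$ with $A\le B$.

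### 2.2. Fuzzy relations and granular approximations

Let $T$ be a left-continuous $t$-norm and $I$ its residual implicator, so that $T(a,b)\le c$ is equivalent to $a\le I(b,c)$. A relation $\widetilde R:U^2\to[0,1]$ is a *$T$-preorder* if $\widetilde R(u,u)=1$ and $T(\widetilde R(u,v),\widetilde R(v,w))\le\widetilde R(u,w)$ for all $u,v,w$. Its granularly representable fuzzy sets form the model
$$\mathcal G(T,\widetilde R)=\{A\in[0,1]^U:\ T(\widetilde R(u,v),A(v))\le A(u)\text{ for all }u,v\}.$$
This set is closed because $T$ is lower semicontinuous. Its $p$-fits are the granular approximations of [6] for the quantile loss.

### 2.3. Submodular functions

A function $\Omega$ on $\mathbb R^U$ is *submodular* if
$$\Omega(A\wedge B)+\Omega(A\vee B)\le\Omega(A)+\Omega(B)\qquad\text{for all }A,B.$$
For a model, this means that it is a lattice, that is, closed under $\wedge$ and $\vee$. The increments of a finite submodular function in one coordinate are non-increasing in the other coordinates. If $\psi$ is convex, then $(a,b)\mapsto\psi(a-b)$ is submodular.

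For a finite submodular function $\Phi$ on the subsets of $U$, put
$$\sigma(X)=\Phi(X)+\Phi(X^c)-\Phi(\emptyset)-\Phi(U)\ge0. \tag{1}$$
The next lemma is Razborov's argument [15] in the form that we need.

**Lemma 2.1.** Consider the partition of $U$ generated by sets $X_1,\dots,X_l$. Let $Z$ contain each cell independently, with a common probability. Then
$$\mathbb E\,\Phi(Z)\le\max\{\Phi(\emptyset),\Phi(U)\}+\frac12\sum_{i=1}^l\sigma(X_i).$$

*Proof.* The case $l=0$ is clear. Let $Z,Z'$ be independent random sets for $X_1,\dots,X_{l-1}$, and put $X=X_l$. Both
$$Z_1=(Z\cap X)\cup(Z'\cap X^c),\qquad Z_2=(Z'\cap X)\cup(Z\cap X^c)$$
have the law required for $X_1,\dots,X_l$. Submodularity gives
$$\begin{aligned}
\Phi(Z_1)+\Phi(\emptyset)&\le\Phi(Z\cap X)+\Phi(Z'\cap X^c),\\
\Phi(Z_2)+\Phi(U)&\le\Phi(Z\cup X)+\Phi(Z'\cup X^c).
\end{aligned}$$
By submodularity again, the right sides sum to at most $\Phi(Z)+\Phi(X)+\Phi(Z')+\Phi(X^c)$. Hence $\mathbb E\Phi(Z_1)\le\mathbb E\Phi(Z)+\sigma(X)/2$, and induction finishes the proof. ∎

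## 3. Non-crossing and granular representability

**Theorem 3.1.** For a penalty $\Omega$, the following are equivalent.

(a) $\Omega$ is non-crossing.

(b) For every data set and all $p<q$, every $p$-fit lies below every $q$-fit.

(c) $\Omega$ is submodular.

*Proof.* Clearly (b) implies (a). For (c)⇒(b) we recall the known argument [8, 9]. Let $A$ be a $p$-fit and $B$ a $q$-fit. Since $\rho_q(t)-\rho_p(t)=(q-p)t$,
$$J_p(A\wedge B)+J_q(A\vee B)\le J_p(A)+J_q(B)-(q-p)\sum_k\big(A(u_k)-B(u_k)\big)_+ .$$
Minimality forces the last sum to vanish.

Now assume (a), and let $\Omega(A)$ and $\Omega(B)$ be finite. Put $X=\{u:A(u)>B(u)\}$, $A^-=A\wedge B$, $A^+=A\vee B$ and $Q=\{H:A^-\le H\le A^+\}$. Define the finite convex function
$$G(\alpha,\beta)=\max_{H\in Q}\Big\{\alpha\sum_{u\in X}H(u)+\beta\sum_{u\notin X}H(u)-\Omega(H)\Big\}. \tag{2}$$
Fix $\alpha\in\mathbb R$ and an integer $M\ge1$. We claim that (2) has maximizers $H$ at $(\alpha,-M)$ and $H'$ at $(\alpha,M)$ with $H\le H'$.

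Let $N$ be a large integer and $j=\lfloor\alpha N\rfloor$. Give instance $u$ the label $A^-(u)$ exactly $k_u$ times and the label $A^+(u)$ exactly $k'_u$ times, where
$$k_u=k'_u=N\quad(u\in X),\qquad k_u=N^2+j+M,\quad k'_u=N^2-j-M\quad(u\notin X).$$
Up to an additive constant, $J_p(H)$ equals
$$\Omega(H)-\sum_u\big(p(k_u+k'_u)-k_u\big)H(u)+\sum_u\big[k_u(A^--H)_+(u)+k'_u(H-A^+)_+(u)\big].$$
Take $p=\frac12+\frac{j}{2N^2}$ and $q=p+\frac{M}{N^2}$. At level $p$, the coefficients in the first sum are $j/N$ on $X$ and $-M$ outside $X$. At level $q$, they are $(j+2M)/N$ and $M$.

By (a), there are fits $H_N\le H'_N$ at these two levels. The last sum vanishes on $Q$ and its coefficients tend to infinity, while those of the first sum stay bounded. Comparison with $A$ therefore shows that the distances of $H_N$ and $H_N'$ from $Q$ tend to zero. By lower semicontinuity, their limits along a common subsequence are the claimed maximizers.

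For any maximizer $H$ in (2), the sum $\sum_{u\in X}H(u)$ is a subgradient of $G$ in $\alpha$. The claim thus gives $\partial_\alpha G(\alpha,-M)\le\partial_\alpha G(\alpha,M)$ for almost every $\alpha$. Integrating over $[-M,M]$, and then substituting $A$ and $B$ in (2), we obtain
$$G(M,M)+G(-M,-M)\ge G(M,-M)+G(-M,M)\ge M\|A-B\|_1-\Omega(A)-\Omega(B).$$
The outer inequality can be rewritten as
$$\min_{H\in Q}\{\Omega(H)+M\|H-A^+\|_1\}+\min_{H\in Q}\{\Omega(H)+M\|H-A^-\|_1\}\le\Omega(A)+\Omega(B).$$
As $M\to\infty$, the two minima increase to $\Omega(A^+)$ and $\Omega(A^-)$ by lower semicontinuity. This proves (c). ∎

Call a model $\mathcal M\subseteq[0,1]^U$ *$T$-invariant* if it contains $T(c,A)$ and $I(c,A)$ whenever $A\in\mathcal M$ and $c\in[0,1]$. For the Łukasiewicz $t$-norm, these operations subtract or add a constant and truncate to $[0,1]$. Invariance then says that the model has an intercept.

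**Proposition 3.1.** Every model $\mathcal G(T,\widetilde R)$ is non-crossing. Conversely, every non-crossing $T$-invariant model equals $\mathcal G(T,\widetilde R)$ for some $T$-preorder $\widetilde R$.

*Proof.* The set $\mathcal G(T,\widetilde R)$ is a lattice because $T$ is monotone.

For the converse, Theorem 3.1 shows that $\mathcal M$ is a lattice, and we can use the standard representation of fuzzy preorders [16]. Put
$$\widetilde R(u,v)=\inf_{B\in\mathcal M}I(B(v),B(u)).$$
By residuation, this is a $T$-preorder and $\mathcal M\subseteq\mathcal G(T,\widetilde R)$. Each $\widetilde R(\cdot,v)$ is a limit of finite minima of members of $\mathcal M$, so it belongs to $\mathcal M$. Every $A\in\mathcal G(T,\widetilde R)$ equals $\max_vT(A(v),\widetilde R(\cdot,v))$, and so it also belongs to $\mathcal M$. ∎

Definition 2.1 allows repeated instances. For regular methods on a continuous domain, this makes no difference. Suppose that a lower semicontinuous functional $\Psi:C([0,1]^d)\to[0,\infty]$ has equicontinuous sublevel sets, as does the squared norm associated with a continuous reproducing kernel. Suppose also that it gives ordered fits whenever the instances are distinct. Separating repeated instances slightly and passing to the limit by the Arzelà–Ascoli theorem gives ordered fits for all data. Hence the induced penalty $\Omega(A)=\inf\{\Psi(f):f|_U=A\}$ is non-crossing for every finite $U$.

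## 4. Statistical limits of non-crossing penalties

### 4.1. The statistical model and the main result

Fix $p$ and write $\rho=\rho_p$. Let $U\subset[0,1]^d$. We observe one label per instance,
$$\bar A(u)=f(u)+\xi(u),$$
where the $\xi(u)$ are independent with a common density $\varphi$, distribution function $F$ and finite mean. We assume that $F(0)=p$, so $f$ is the true $p$-quantile. We also assume that, for some positive constants $\varphi_-,\varphi_+,\Lambda$ and $t_0\le1/4$,
$$\varphi\le\varphi_+,\qquad \varphi\ge\varphi_-\ \text{on }[-2t_0,2t_0],\qquad \int\big(\sqrt{\varphi(x+t)}-\sqrt{\varphi(x)}\big)^2dx\le\Lambda t^2\ \text{ for all }t. \tag{3}$$
Suitably shifted Gaussian and Laplace densities satisfy (3). So does a squared-cosine density on a short interval, for which the labels below remain membership degrees.

We use two measures of error, in which $\hat A$ ranges over the $p$-fits:
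$$\operatorname{err}(\Omega,f)=\mathbb E\min_{\hat A}\frac{\|\hat A-f\|_1}{n},\qquad \operatorname{Err}(\Omega,f)=\Big(\mathbb E\max_{\hat A}\frac{\|\hat A-f\|_2^2}{n}\Big)^{1/2}.$$
Clearly $\operatorname{err}\le\operatorname{Err}$. We bound the first from below and the second from above, so the results do not depend on how ties are broken.

For $0<r\le1/4$, let $\mathcal P_k(r)$ consist of the polynomials $f$ of degree at most $k$ with $|f-\frac12|\le r$ on $[0,1]^d$. Let $\mathcal S(K)$ consist of the $C^2$ functions $f:[0,1]^d\to[\frac14,\frac34]$ with $|\partial_jf|\le K$ and $|\partial_j^2f|\le K$ for all $j$.

**Theorem 4.1.** Let $U=\{1/m,\dots,1\}^d$ with $m\ge2$, and let $\mathcal P_2(r)\subseteq\mathcal F\subseteq\mathcal S(K)$. Put
$$\psi_n=\max\{n^{-2/(d+4)},\,n^{-1/d}\}.$$
There are constants $c,C>0$, depending only on $p,\varphi,d,r,K$, with the following properties.

(i) Every non-crossing penalty satisfies $\sup_{f\in\mathcal F}\operatorname{err}(\Omega,f)\ge c\,\psi_n$.

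(ii) Some convex non-crossing penalty satisfies $\sup_{f\in\mathcal F}\operatorname{Err}(\Omega,f)\le C\psi_n$ if $d\ne4$. If $d=4$, the same holds with $C\psi_n(\log n)^{1/4}$.

The penalty in (i) may depend on $U$, $\mathcal F$, the level of interest and the noise law, but not on the labels. In particular, (i) applies to the granular approximations of every $T$-preorder and every left-continuous $t$-norm.

Part (i) follows from Propositions 4.1 and 4.2, and part (ii) is proved in Section 5. For the rest of this section, $\Omega$ is non-crossing and hence submodular.

### 4.2. The cost of removing inconsistency

The penalty may be very irregular, so we work with the optimal value
$$V(y)=\min_A\Big\{\Omega(A)+\sum_u\rho\big(y(u)-A(u)\big)\Big\},\qquad y\in\mathbb R^U.$$
For a granular approximation, this is the least cost of making the labels $y$ consistent. Subadditivity of $\rho$ gives
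$$V(y)\le V(y')+\sum_u\rho\big(y(u)-y'(u)\big). \tag{4}$$
Thus $V$ is 1-Lipschitz for $\|\cdot\|_1$, and its slopes in each coordinate lie in $[p-1,p]$.

The function $V$ is also submodular. Indeed, the expression being minimized is jointly submodular in $(y,A)$. If $A,A'$ are optimal for $y,y'$, it suffices to use $A\wedge A'$ for $y\wedge y'$ and $A\vee A'$ for $y\vee y'$.

Let $\gamma_{f,u}(t)$ be the value of $V$ when $u$ has the label $f(u)+t$ and every other $v$ has the label $f(v)+\xi(v)$. Define
$$D_u(f)=\mathbb E\int\big|\gamma_{f,u}'(t)-\rho'(t)\big|\,\big(\mathbf 1_{|t|\le t_0}+\varphi(t)\big)\,dt .$$

**Lemma 4.1.** We have $\sum_uD_u(f)\le C_1n\operatorname{err}(\Omega,f)$, where $C_1$ depends only on $\varphi$.

*Proof.* Choose measurably a fit $\hat A$ closest to $f$ in $\|\cdot\|_1$. Fix the noise outside $u$ and write $\gamma=\gamma_{f,u}$. Let $e(t)$ be the value of $\hat A(u)-f(u)$ when $\xi(u)=t$.

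Suppose $e(t)\le s\le t$. Using the same fit for the label $f(u)+s$ gives $\gamma(s)\le\gamma(t)-p(t-s)$. The slopes of $\gamma$ are at most $p$, so equality holds. Thus $\gamma$ has slope $p$ on $[e(t),t]$ when $e(t)<t$. In the same way, it has slope $p-1$ on $[t,e(t)]$ when $e(t)>t$.

Since $|\gamma'-\rho'|\le1$, it follows that $\int_0^{t_0}|\gamma'-\rho'|\le|e(t)|$ for every $t>t_0$. Likewise $\int_{-t_0}^0|\gamma'-\rho'|\le|e(t)|$ for every $t<-t_0$. Each of these two ranges of $t$ has probability at least $\varphi_-t_0$, so
$$\int_{-t_0}^{t_0}|\gamma'-\rho'|\le\frac1{\varphi_-t_0}\int|e|\varphi .$$
If $|t|>t_0$ and $\gamma'(t)$ exists, then $\gamma'(t)=\rho'(t)$ unless $|e(t)|>t_0$. Hence $|\gamma'(t)-\rho'(t)|\le|e(t)|/t_0$ for such $t$.

These two bounds and $\varphi\le\varphi_+$ give $D_u(f)\le C_1\mathbb E|\hat A(u)-f(u)|$. Summing over $u$ finishes the proof. ∎

### 4.3. Quadratic functions

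**Proposition 4.1.** On the grid of Theorem 4.1,
$$\sup_{f\in\mathcal P_2(r)}\operatorname{err}(\Omega,f)\ge c\,n^{-2/(d+4)},$$
where $c>0$ depends only on $\varphi,d,r$.

*Proof.* Put $\kappa=r/(2d)$, $h=c_0n^{-1/(d+4)}$ and $\eta=\kappa h^2$. Here $c_0\le1$ is a small constant, chosen in particular so that $\eta\le t_0$. For $u\in U$ and $g\in\mathcal P_2(r/2)$, let
$$f(x)=g(x)+\kappa\big(h^2-\|x-u\|_2^2\big).$$
Then $f\in\mathcal P_2(r)$ and $f(u)=g(u)+\eta$.

For a vector $y$ of labels outside $u$, define
$$S(y)=p-\frac{V(y,f(u))-V(y,g(u))}{\eta},$$
where the second argument of $V$ is the label of $u$. The function $S$ takes values in $[0,1]$, and it is non-decreasing because $V$ is submodular. By the definition of $D_u$,
$$\mathbb ES(g+\xi)\le D_u(g)/\eta,\qquad \mathbb ES(f+\xi)\ge1-D_u(f)/\eta .$$

The functions $f\vee g$ and $g$ differ by at most $\eta$, and they differ at no more than $(2mh+1)^d$ instances. By (3), the squared Hellinger distance between the laws of $(f\vee g)+\xi$ and $g+\xi$ is at most
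$$\Lambda\eta^2(2mh+1)^d\le3^d\Lambda\kappa^2c_0^4.$$
For small $c_0$, their total variation distance is therefore at most $1/2$. Consequently,
$$\mathbb ES(f+\xi)\le\mathbb ES\big((f\vee g)+\xi\big)\le\mathbb ES(g+\xi)+\tfrac12,$$
which gives $D_u(f)+D_u(g)\ge\eta/2$.

Integrate this over $g\in\mathcal P_2(r/2)$, using Lebesgue measure on the space of polynomials of degree at most two. That space has dimension $k=\binom{d+2}{2}$, and $g\mapsto f$ is a translation. Hence
$$2\int_{\mathcal P_2(r)}D_u\ \ge\ \frac\eta2\,2^{-k}\operatorname{vol}\mathcal P_2(r).$$
Summing over $u$ and applying Lemma 4.1 shows that the supremum is at least $2^{-k-2}\eta/C_1$. ∎

### 4.4. Affine functions

The second lower bound holds for general sets of instances. We show that accurate estimation forces affine functions to be nearly minimal for $V$. Lemma 2.1 then makes random functions nearly minimal as well, and these fit the noise too well.

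Define
$$W(H)=\mathbb EV(H+\xi)-\sum_u\mathbb E\rho(\xi(u)).$$
This function is submodular. It is continuously differentiable, being a Lipschitz function convolved with a density. By (4), $W\le V$. Put
$$\varepsilon=\sup_{f\in\mathcal P_1(r)}\operatorname{err}(\Omega,f),\qquad \mathcal K=\Big[\frac12-\frac r3,\frac12+\frac r3\Big]^U,\qquad \Phi=V-\min_{\mathcal K}W.$$
Then $\Phi$ is submodular, and $\Phi\ge0$ on $\mathcal K$.

**Lemma 4.2.** Every $f\in\mathcal P_1(r/3)$ satisfies $\Phi(f)\le\Delta$, where $\Delta=(C_1+2)n\varepsilon$.

*Proof.* Put $b=2r/3$. For $|t|\le b$ we have $f+t\in\mathcal P_1(r)$. Since $\int\rho'\varphi=0$, we have $|\partial_uW(f+t)|\le D_u(f+t)$. Lemma 4.1 gives
$$\|\nabla W(f+t)\|_1\le C_1n\varepsilon. \tag{5}$$

Let $H\in\mathcal K$ and $H_t=H\wedge(f+t)$, so that $H_{-b}=f-b$ and $H_b=H$. The coordinates that move at time $t$ form the set $X_t=\{H>f+t\}$. We have $H_t\le f+t$, with equality on $X_t$. By submodularity and (5), for all but finitely many $t$,
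$$\frac{d}{dt}W(H_t)=\sum_{u\in X_t}\partial_uW(H_t)\ge\sum_{u\in X_t}\partial_uW(f+t)\ge-C_1n\varepsilon .$$
Thus $W(f-b)\le W(H)+2bC_1n\varepsilon$. By (5), also $W(f)\le W(f-b)+bC_1n\varepsilon$. Since $3b\le1$, we conclude that
$$W(f)\le\min_{\mathcal K}W+C_1n\varepsilon .$$

Finally, every fit $\hat A$ for the labels $f+\xi$ satisfies
$$V(f)\le\Omega(\hat A)+\|\hat A-f\|_1\le V(f+\xi)-\sum_u\rho(\xi(u))+2\|\hat A-f\|_1 .$$
Taking a closest fit and averaging gives $V(f)\le W(f)+2n\varepsilon$. ∎

**Proposition 4.2.** Let $m\ge1$ be an integer. Suppose that $U\subset[0,1]^d$ contains at least $n/2$ points whose pairwise $\ell_\infty$ distances are at least $1/m$. Then
$$\sup_{f\in\mathcal P_1(r)}\operatorname{err}(\Omega,f)\ge\frac{c\,r}{d\,m},$$
where $c>0$ depends only on $p$ and $\varphi$.

*Proof.* Put
$$N=\Big\lceil\frac{4(2+\varphi_+)d}{p(1-p)}\Big\rceil,\qquad M=mN,\qquad\tau=\frac r{6M},\qquad a_k=\frac12+k\tau .$$
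For $0\le k<M$, define the submodular set function $\Phi_k(X)=\Phi(a_k+\tau\mathbf 1_X)$, and let $\sigma_k$ be given by (1). For $1\le j\le d$ and $1\le i\le M$, let $X_{j,i}=\{u:u_j\ge i/M\}$.

*Step 1: half-spaces are cheap on average.* Fix $j$, and let $\ell(u)$ be either $\lfloor Mu_j\rfloor$ or $M-\lfloor Mu_j\rfloor$. For an integer $s$ with $|s|<M$, put
$$H_s=\big(a_0\vee(a_s+\tau\ell)\big)\wedge a_M .$$
The function $a_s+\tau\ell$ is uniformly within $\tau$ of a member of $\mathcal P_1(r/3)$. On $\mathcal K$, the nonnegative submodular function $\Phi$ is subadditive under both $\wedge$ and $\vee$. Lemma 4.2 and the Lipschitz property therefore give
$$\Phi(H_s)\le3\Delta+n\tau .$$

Submodularity, applied to $H_s\wedge a_{k+1}$ and $a_k$, gives
$$\Phi_k(\{\ell\ge k+1-s\})-\Phi_k(\emptyset)\le\Phi(H_s\wedge a_{k+1})-\Phi(H_s\wedge a_k).$$
Sum this over $\max(s,0)\le k<M$. The right side telescopes to at most $\Phi(H_s)$, and the terms on the left with $k+1-s>M$ vanish. Now sum over $s$. Each pair $(k,i)$ with $0\le k<M$ and $1\le i\le M$ occurs exactly once, for $s=k+1-i$. Hence
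$$\sum_{k,i}\big[\Phi_k(\{\ell\ge i\})-\Phi_k(\emptyset)\big]\le2M(3\Delta+n\tau).$$

The two choices of $\ell$ produce the sets $X_{j,i}$ and their complements. Moreover,
$$\sum_k[\Phi_k(\emptyset)-\Phi_k(U)]=\Phi(a_0)-\Phi(a_M)\le\Delta.$$
Together these bounds give
$$\sum_{k,i}\sigma_k(X_{j,i})\le M(13\Delta+4n\tau).$$
Sum over $j$, and average over the $M$ values of $k$ and the $N$ residues of $i$ modulo $N$. We find an index $k$ and a residue $i_0$ with
$$\sum_{j=1}^d\ \sum_{i\equiv i_0\ (\mathrm{mod}\ N)}\sigma_k(X_{j,i})\le\frac dN(13\Delta+4n\tau). \tag{6}$$

*Step 2: a set that follows the noise is cheap.* In each direction, the thresholds in (6) are $1/m$ apart, and they separate any two points whose coordinates differ by at least $1/m$. They therefore partition $U$ into at least $n/2$ nonempty cells. Choose a representative in each cell, and let $Z$ be the union of the cells whose representative has positive noise. The cells are included independently with probability $1-p$. By Lemmas 2.1 and 4.2,
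$$\mathbb E\,\Phi_k(Z)\le\Delta+\frac d{2N}(13\Delta+4n\tau). \tag{7}$$

*Step 3: this set lowers the loss.* We have
$$\rho\big(\xi(u)-\tau\mathbf 1_Z(u)\big)-\rho(\xi(u))=\mathbf 1_Z(u)\int_0^\tau\big(\mathbf 1_{\xi(u)<t}-p\big)\,dt .$$
If $u$ is a representative, the expectation is at most $-p(1-p)\tau+\varphi_+\tau^2$. Otherwise $\mathbf 1_Z(u)$ is independent of $\xi(u)$, and the expectation is at most $\varphi_+\tau^2$. Applying (4) with $y=a_k+\xi$ and $y'=a_k+\tau\mathbf 1_Z$ gives
$$0\le W(a_k)-\min_{\mathcal K}W\le\mathbb E\,\Phi_k(Z)-\tfrac12p(1-p)n\tau+\varphi_+n\tau^2 .$$
Our choice of $N$ ensures that $13d/(2N)\le1$ and $2d/N+\varphi_+\tau\le p(1-p)/4$. Substituting (7), we obtain
$$\tfrac14p(1-p)n\tau\le2\Delta=2(C_1+2)n\varepsilon .$$
Since $\tau=r/(6mN)$, the claim follows. ∎

On the grid we have $m=n^{1/d}$, so Theorem 4.1(i) is proved.

## 5. Calculation of an optimal approximation

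We now penalize violations of consistency instead of forbidding them. Let $w(u,v)=w(v,u)\ge0$, and let $I_L(a,b)=\min(1,1-a+b)$ be the Łukasiewicz implicator. For $A\in[0,1]^U$, put
$$\Omega_w(A)=\frac12\sum_{u,v}w(u,v)\big(1-I_L(A(v),A(u))\big)^2=\frac12A^{\mathsf T}\mathcal LA,$$
where $(\mathcal LA)(u)=\sum_vw(u,v)(A(u)-A(v))$ is the graph Laplacian. Outside $[0,1]^U$, put $\Omega_w=\infty$.

This penalty is convex and submodular, hence non-crossing. Its fits are computed by quadratic programming. The next result bounds their risk by a bias term and the variance term of linear Laplacian smoothing, on every weighted graph.

**Proposition 5.1.** For every $f\in[\frac14,\frac34]^U$,
$$\operatorname{Err}(\Omega_w,f)^2\le\frac Cn\Big(\|\mathcal Lf\|_2^2+\operatorname{tr}\big[(\mathrm{Id}+\mathcal L)^{-2}\big]\Big),$$
where $C$ depends only on $p$ and $\varphi$.

The proof is a comparison argument and is given in the Appendix.

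*Proof of Theorem 4.1(ii).* Join two grid points if they differ in one coordinate only, where they equal $i/m$ and $(i+1)/m$. Give this edge the weight $\lambda w_i$, where $w_i=i(m-i)$ and $0<\lambda\le1$. Then $\mathcal L/\lambda$ is the sum, over the $d$ coordinates, of the classical discrete Legendre operator
$$(\mathcal L_1a)_i=w_i(a_i-a_{i+1})+w_{i-1}(a_i-a_{i-1}),\qquad 1\le i\le m.$$

We have $w_0=w_m=0$, $w_i\le m^2/4$ and $|w_i-w_{i-1}|\le m$. For $f\in\mathcal S(K)$, the first and second differences along a coordinate are at most $K/m$ and $K/m^2$ in absolute value. Hence $\|\mathcal Lf\|_\infty\le2dK\lambda$, including at the boundary.

The operator $\mathcal L_1$ maps $i^k$ to $k(k+1)i^k$ plus a polynomial of lower degree. Its eigenvalues are therefore $k(k+1)$ for $0\le k<m$. It follows that
$$\operatorname{tr}\big[(\mathrm{Id}+\mathcal L)^{-2}\big]\le1+C\sum_{k=1}^m\frac{k^{d-1}}{(1+\lambda k^2)^2}\le C'\begin{cases}\lambda^{-d/2},&d\le3,\\ \lambda^{-2}\log n,&d=4,\\ \lambda^{-2}m^{d-4},&d\ge5.\end{cases}$$
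In these three cases, choose $\lambda=n^{-2/(d+4)}$, $\lambda=((\log n)/n)^{1/4}$ and $\lambda=n^{-1/d}$, respectively. Proposition 5.1 then gives $\operatorname{Err}(\Omega_w,f)\le C\lambda$. ∎

## 6. Didactic examples

**A linear model.** Let $U=\{0,\frac12,1\}$. Give the first instance the labels $0.3,0.3,0.7,0.7$, the second seven labels $0.5$, and the third one label $0.5$. We compare the affine model with the granular approximation for the Łukasiewicz $t$-norm and $\widetilde R(u,v)=1-|u-v|$.

| $p$ | affine fit | granular approximation |
|---|---|---|
| $1/4$ | $(0.3,\ 0.5,\ 0.7)$ | $(0.3,\ 0.5,\ 0.5)$ |
| $3/4$ | $(0.7,\ 0.5,\ 0.3)$ | $(0.7,\ 0.5,\ 0.5)$ |

The affine fits cross at the third instance. Theorem 3.1 predicts that such data exist, because affine functions do not form a lattice.

**Kernel penalties.** For a positive definite kernel matrix $\Gamma$, the penalty $A^{\mathsf T}\Gamma^{-1}A$ is non-crossing exactly when the off-diagonal entries of $\Gamma^{-1}$ are nonpositive. Take three equally spaced points, with kernel values $1,a,b$ at zero, one and two steps. The corner entry of $\Gamma^{-1}$ is $(a^2-b)/\det\Gamma$. A Gaussian kernel has $b=a^4<a^2$. It therefore admits crossing for every bandwidth and every positive penalty weight.

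**Rates.** The table lists the exponent $s$ in the optimal error $n^{-s}$, ignoring the logarithm at $d=4$. The second row is the classical nonparametric rate [17, 18].

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| quadratics, any estimator | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 | 1/2 |
| $C^2$ functions, any estimator | 2/5 | 1/3 | 2/7 | 1/4 | 2/9 | 1/7 |
| either class, non-crossing penalties | 2/5 | 1/3 | 2/7 | 1/4 | 1/5 | 1/10 |

With binary attributes the gap is exponential. For $U=\{0,1\}^d$, Proposition 4.2 applies with $m=1$. Every non-crossing penalty thus has worst-case error at least $cr/\log_2n$ on affine functions. With centered Gaussian noise, ordinary least squares has error $O(\sqrt{(\log n)/n})$.

## 7. Conclusion and future work

Non-crossing, which was proved in [6] as a property of granular approximations, characterizes them among $T$-invariant models. For general penalties it is equivalent to submodularity, and Theorem 4.1 gives the rate that this permits. To obtain ordered quantiles at a faster rate, one has to leave the setting of a single fixed penalty, for example by fitting the levels jointly or by sorting them.

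Three questions remain open. The first is whether the factor $(\log n)^{1/4}$ is needed in dimension four. The second is whether the optimal rate can be attained with the hard constraints of a suitable $T$-preorder, since our upper bound uses a soft penalty. The third is the exact rate for smoothness between one and two when $d\ge5$.

## Appendix A. Proof of Proposition 5.1

Let $\hat A$ be any fit, and put $e=\hat A-f$. If $\hat A(u)>0$, then decreasing this coordinate cannot lower the objective, so
$$(\mathcal L\hat A)(u)\le p-\mathbf 1_{\xi(u)<e(u)}. \tag{8}$$
If $\hat A(u)=0$, then $(\mathcal L\hat A)(u)\le0$. In both cases $(\mathcal L\hat A)(u)\le p$.

Fix $0<\eta\le t_0$, and define
$$\zeta(u)=F(\eta)-\mathbf 1_{\xi(u)\le\eta},\qquad z=(\mathrm{Id}+\mathcal L)^{-1}\zeta,\qquad b_u=|(\mathcal Lf)(u)|+|z(u)|.$$
We compare $\hat A$ with $B=f+z+2\eta$. For $X=\{\hat A>B\}$, symmetry of the weights gives
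$$\sum_{u\in X}\big(\mathcal L(\hat A-B)\big)(u)=\sum_{u\in X,\ v\notin X}w(u,v)\big[(\hat A-B)(u)-(\hat A-B)(v)\big]\ge0. \tag{9}$$

For $u\in X$ we have $e(u)>2\eta-b_u$. If also $b_u\le1/4$, then $\hat A(u)>0$ and (8) applies. Since $\mathcal LB=\mathcal Lf+\zeta-z$, every $u\in X$ satisfies
$$\big(\mathcal L(\hat A-B)\big)(u)\le p-F(\eta)+b_u+\chi_u,\qquad \chi_u=\mathbf 1_{2\eta-b_u<\xi(u)\le\eta}+\mathbf 1_{b_u>1/4}. \tag{10}$$

Put $\kappa=\min(1,\varphi_-/2)$, so that $F(\eta)-p\ge2\kappa\eta$. If $b_u\le\kappa\eta$, then $\chi_u=0$ and the right side of (10) is at most $-\kappa\eta$. Therefore (9) implies
$$\kappa\eta\,\#\{u\in X:b_u\le\kappa\eta\}\le\sum_u(b_u+\chi_u)\mathbf 1_{b_u>\kappa\eta}.$$
An instance with $e(u)>3\eta$ and $b_u\le\kappa\eta$ belongs to $X$. Hence
$$\kappa\eta\,\#\{u:e(u)>3\eta\}\le\sum_u(2b_u+\chi_u)\mathbf 1_{b_u>\kappa\eta}. \tag{11}$$
The right side does not depend on the choice of the fit.

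The number $b_u$ is a function of $\zeta$. Conditionally on $\zeta$, on the event $\xi(u)\le\eta$, the density of $\xi(u)$ is at most $\varphi_+/p$. Thus
$$\mathbb E(\chi_u\mid\zeta)\le(\varphi_+/p+4)\,b_u .$$
Put $s_u^2=(\mathcal Lf)(u)^2+\big((\mathrm{Id}+\mathcal L)^{-2}\big)_{uu}$. The variables $\zeta(v)$ are independent, centered and bounded by one, so $\mathbb Eb_u^4\le Cs_u^4$, uniformly in $\eta$. The expectation of the right side of (11) is therefore at most
$$C\sum_u\min\{s_u,\ s_u^4/\eta^3\}.$$

Since $e(u)\le1$ and $3t_0\le1$, we have
$$e(u)_+^2\le\frac2{t_0^2}\int_0^{t_0}\eta\,\mathbf 1_{e(u)>3\eta}\,d\eta .$$
Integrating (11) over $\eta$ now gives
$$\mathbb E\max_{\hat A}\|(\hat A-f)_+\|_2^2\le C\sum_u\int_0^\infty\min\{s_u,s_u^4/\eta^3\}\,d\eta=\frac{3C}2\sum_us_u^2 .$$
Replacing $A,f,\xi,p$ by $1-A,1-f,-\xi,1-p$ gives the same bound for the negative part. Finally, $\sum_us_u^2=\|\mathcal Lf\|_2^2+\operatorname{tr}[(\mathrm{Id}+\mathcal L)^{-2}]$. ∎
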